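# Loss-aware power sharing without communication in hybrid AC/DC networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Droop control in hybrid AC/DC networks is usually judged by how nearly it equalizes marginal costs, and the voltage drop along DC lines is treated as a source of error. We show that this drop can instead carry the price of the losses. The model has exact resistive DC power flow, constant power loads, and lossless AC lines and converters. Each DC source sets its marginal cost proportional to the inverse square of its voltage, and each interlinking converter transfers this price to the AC frequency. No communication or line data is used.

For arbitrary topology, resistances and costs, every equilibrium globally solves the nonconvex optimal power flow problem that has the equilibrium voltages as upper limits. No other continuous positive pricing rule based on local voltage and current has this property. If only the voltage level of each DC subsystem is fixed, the excess cost is $O(\varepsilon^3)$ for resistances of order $\varepsilon$ and bounded currents and prices, whereas equal marginal costs can lose order $\varepsilon^2$. No time-invariant controller that has only bus measurements and no line data, even a centralized one, can guarantee a better order at all its equilibria.

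For quadratic costs with a source at every bus other than the AC converter terminals, an equilibrium is stable if each DC droop gain exceeds about half the loss on the adjacent lines. Stability is global for linearized AC flows, and local for sinusoidal flows with angles below $\pi/2$. The factor one half cannot be lowered. Under a slightly stronger condition, a locally stable low-gain secondary controller restores the frequencies and average voltages and retains the optimality.

## I. Introduction

*Motivation:* In a lossless AC network the steady-state frequency is common to all buses and can serve as a price. This is why droop control solves an economic dispatch problem without communication [2], [3]. A DC network has no common signal, because power flows only where voltages differ.

Watson and Lestas [1] coupled the two types of network by making the frequency of each interlinking converter (ILC) proportional to its DC voltage deviation. In a model with linearized, lossless DC flows they proved local convergence, and showed that the dispatch approaches the optimum as the resistances vanish. To remove the remaining error they added communication, which equalizes the marginal costs.

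The resistance that causes this error also causes losses, and with losses equal marginal costs are not optimal. We therefore ask how well decentralized control can do when the resistances are accounted for both in the network and in the objective.

*Related work:* The ILC law of [1] builds on matching control [4]. Small-signal stability conditions for a wider class of such laws are given in [5], and almost global stability under hybrid angle control is studied in [6]. These two works concern stability rather than cost. For nonlinear DC networks, [7] obtains power sharing by communication and proves local convergence with a logarithmic Bregman function. The Lyapunov function below is of a related type.

Dispatch with marginal losses is classical [8], as is the approximation of a marginal loss by twice the relative voltage drop. The nonconvex DC optimal power flow (OPF) problem has an exact convex relaxation under the conditions of [9]. It can be solved online using communication and line resistances [10], and the lines can be identified by coordinated probing [11]. Decentralized voltage control aimed at loss reduction is considered in [12].

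The recent scheme of [13] uses the exact DC power flow and price consensus, so its equilibria have equal marginal costs. Lemma 2(b) of [13] writes the power flow Jacobian as a Laplacian minus a loss term, in order to determine the sign of a determinant. That factorization is closely related to identity (16) below, which we use to construct prices.

*Contribution:* We replace the linear voltage signal of [1] by the inverse square of the voltage. For lossless AC lines and converters and exact resistive DC flows, we prove the following.

1. Every equilibrium is globally optimal among operating points with no higher DC voltages, for any resistances and costs (Theorem 2). Among continuous positive rules based on local voltage and current, only the inverse-square rule has this property (Theorem 3).
2. At a fixed voltage level the excess cost is of third order in the resistances (Theorem 2). Communication cannot improve this worst-case order for the equilibria of time-invariant schemes that have only bus measurements and no line data (Theorem 4).
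3. For quadratic costs and a source at every bus other than the AC converter terminals, one inequality per DC bus gives stability. The result is global when the AC flows are linearized, and its constant is sharp for small voltage drops (Theorem 1).
4. With a slightly stronger inequality, low-gain secondary control restores frequencies and average voltages, locally, with no loss of optimality (Theorem 5).

*Paper structure:* Section II gives the model and the objectives, and Section III the controllers and results. Section IV works out an example and Section V concludes. All proofs are in the appendix.

## II. Problem formulation

### A. Network model

The buses $N=N_{ac}\cup N_{dc}$ are partitioned into connected AC and DC subsystems $N_k$, $k\in K$. ILCs join these into one connected network, which has at least one DC subsystem. Each ILC has an AC terminal and a DC terminal, and each bus is a terminal of at most one ILC. The set of AC terminals is $X_{ac}$.

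At bus $j$, the generation is $p_j$ and the constant power load, of either sign, is $d_j$. The power leaving through an ILC is $p_j^X$, which is zero if there is none. The power leaving through the lines is $P_j$. At an AC bus, $\theta_j$ is the angle and $\omega_j$ the frequency deviation. At a DC bus, $V_j>0$ is the full per-unit voltage.

**Assumption 1.**

- 1a: AC lines are lossless and AC voltage magnitudes are constant. Line $(i,j)$ carries $B_{ij}F(\theta_i-\theta_j)$, where $B_{ij}>0$ and $F$ is either the sine or the identity.
- 1b: ILCs are lossless, so the values of $p^X$ at the two terminals of an ILC sum to zero.
- 1c: DC lines are resistive, with conductances $G_{ij}>0$.

*Remark 1:* The AC and converter models are those of [1]. We drop the assumptions made there that DC voltages are close to 1 p.u. and that DC losses are negligible.

With $A$ the incidence matrix of the AC lines and $\eta=A^T\theta$, the dynamics are

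$$
\begin{aligned}
\dot\eta&=A^T\omega,\\
M_j\dot\omega_j&=p_j-d_j-D_j\omega_j-p_j^X-P_j, && j\in N_{ac},\\
C_jV_j\dot V_j&=p_j-d_j-p_j^X-P_j, && j\in N_{dc},
\end{aligned}\tag{1}
$$

where, summing over the neighbours of $j$,

$$
P_j=\sum_i B_{ij}F(\theta_j-\theta_i)\ \ (j\in N_{ac}),\qquad
P_j=V_j\sum_iG_{ij}(V_j-V_i)\ \ (j\in N_{dc}).
$$

Here $C_j>0$, and $M_j>0$, $D_j\ge0$ on $N_{ac}\setminus X_{ac}$. On $X_{ac}$ we have $M_j=D_j=p_j=0$. There the ILC sets $\omega_j$, and the second equation of (1) determines $p^X_j$. The state consists of $\eta\in\operatorname{im}A^T$, the frequencies outside $X_{ac}$, and $V>0$.

*1) Equilibrium conditions:* An equilibrium is a constant solution of the closed loop, and its values carry an asterisk. The frequency $\omega^*$ is constant on each AC subsystem. The loss on a DC line is $\ell_{ij}=G_{ij}(V_i^*-V_j^*)^2$.

**Assumption 2.** If $F=\sin$, then $|\eta^*_{ij}|<\pi/2$ on every AC line.

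### B. Control objectives

Each bus has a cost $c_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ that is finite somewhere, and $J(p)=\sum_jc_j(p_j)$. Infinite values encode generation limits and buses without a source. The stability results use the quadratic costs of [1], with a linear term allowed.

**Assumption 3.** For $j\notin X_{ac}$, $c_j(p)=p^2/(2q_j)+\lambda_j^0p$ with $q_j>0$. On $X_{ac}$ we put $q_j=0$.

Given an equilibrium, an *operating point* is a triple $(p,p^X,V)$ with $V>0$ that satisfies Assumption 1b and

$$
\begin{aligned}
p_j-d_j-p_j^X&=P_j(V) &&\text{at each DC bus},\\
\sum_{j\in N_k}\big(p_j-d_j-D_j\omega_j^*-p_j^X\big)&=0 &&\text{in each AC subsystem}.
\end{aligned}\tag{2}
$$

As in [1], the damping power is counted as load. We place no limits on the flows of an operating point, which only makes the optimality statements stronger.

Scaling up the DC voltages reduces the losses, so cost must be optimized subject to a voltage constraint. We call an equilibrium *efficient* if it is a global minimizer of the OPF problem

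$$
\min\ J(p)\quad\text{subject to (2) and }V_j\le V_j^*\ \text{ for all }j\in N_{dc}.\tag{3}
$$

Thus every cheaper operating point needs a higher voltage somewhere. The objectives are:

1. Solutions converge to an equilibrium.
2. The equilibrium is efficient, and its cost is nearly minimal at its voltage level.
3. Under secondary control, the AC frequencies and an average voltage in each DC subsystem are nominal.

## III. Main results

### A. Decentralized primary control

Fix $m>0$ and a constant $\xi_k>0$ for each subsystem. One may take all $\xi_k$ equal to a nominal price. Each bus $j\in N_k$ forms the local price

$$
\lambda_j=\xi_k\pi_j,\qquad
\pi_j=\begin{cases}1-2\omega_j/m,& j\in N_{ac},\\ V_j^{-2},& j\in N_{dc}.\end{cases}\tag{4}
$$

Each source responds to its price, and each ILC sets its frequency so that the prices at its terminals agree:

$$
p_j\in\arg\max_p\{\lambda_jp-c_j(p)\},\qquad
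\lambda_i=\lambda_j\ \text{ for the terminals }i,j\text{ of an ILC}.\tag{5}
$$

Under Assumption 3, $p_j=q_j(\lambda_j-\lambda_j^0)$. For equal $\xi_k$ the ILC law is $\omega_i=\tfrac m2(1-V_j^{-2})$. Its linearization at $V_j=1$ is the law $\omega_i=m(V_j-1)$ of [1].

At an equilibrium, define for each DC bus

$$
\sigma_j=\sum_i\gamma_{ij}\ell_{ij},\qquad
\gamma_{ij}=\frac{(V_i^*+V_j^*)^2}{8V_i^*V_j^*}.
$$

The factor $\gamma_{ij}$ is at least $1/2$, and is below $0.502$ if the two voltages differ by at most 10%.

**Theorem 1 (Stability).** *Consider (1), (4), (5) under Assumptions 1–3, and an equilibrium at which*

$$
q_j\lambda_j^*>\sigma_j\quad\text{for all }j\in N_{dc}.\tag{6}
$$

*(a) If $F$ is the identity, the equilibrium is globally asymptotically stable on the state space $V>0$. If $F=\sin$, it is locally asymptotically stable.*

*(b) For every $\gamma\in(0,1/2)$ there are networks with arbitrarily small voltage drops that have an unstable equilibrium with $q_j\lambda_j^*=\gamma\sum_i\ell_{ij}$ at every DC bus.*

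When $\lambda^0_j=0$, the droop gain $q_j\lambda_j^*$ equals $p_j^*$. Condition (6) then asks each DC source to generate slightly more than half the loss on its own lines. The inertias, capacitances and AC susceptances are arbitrary. The global statement excludes voltage collapse, and it relies on the absence of generation limits in Assumption 3.

The next result shows that such equilibria exist.

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $F$ the identity, all $\xi_k$ equal, and $\sum_j(d_j+q_j\lambda_j^0)>0$. Then an equilibrium exists for all DC resistances. If the resistances are multiplied by a sufficiently small common factor, there is one that satisfies (6).*

We turn to optimality, for which Assumptions 2 and 3 are not needed. For a DC subsystem $k$, let $R_k$ be the largest effective resistance between two of its buses, and let

$$
w_j=\tfrac12\sum_i\sqrt{\lambda_i^*\lambda_j^*}\;\ell_{ij},\qquad W_k=\sum_{j\in N_k}w_j .
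$$

Thus $W_k$ is the value of the losses in subsystem $k$ at the equilibrium prices.

**Theorem 2 (Power sharing).** *Under Assumption 1, with arbitrary costs, every equilibrium of (1), (4), (5) has the following properties.*

*(a) It is efficient. More precisely, every operating point satisfies, with $r_j=V_j/V_j^*$,*

$$
J(p)-J(p^*)\ \ge\ \sum_{k\ \mathrm{dc}}\Big[\xi_k\sum_{(i,j)\text{ in }k}G_{ij}(r_i-r_j)^2-\sum_{j\in N_k}w_j(r_j^2-1)\Big].\tag{7}
$$

*(b) Let $J_{opt}(v)$ be the infimum of $J$ over operating points with all DC voltages at most $v$. Then*

$$
J_{opt}(\max_jV_j^*)\le J(p^*)\le J_{opt}(\min_jV_j^*).
$$

*(c) Suppose $R_kW_k<\xi_k$ in each DC subsystem. If an operating point has at least one bus with $V_j\le V_j^*$ in each DC subsystem, then*

$$
J(p^*)-J(p)\ \le\ \sum_{k\ \mathrm{dc}}\frac{R_kW_k^2}{\xi_k-R_kW_k}.\tag{8}
$$

*Remark 2:* Let $\nu=\max V_j^*/\min V_j^*$. Since $P(V)$ is quadratic, part (b) says that the equilibrium costs no more than the centralized optimum under the limit $\max V_j^*$ in a network whose resistances are larger by the factor $\nu^2$. This comparison has the form of the bicriteria bound for selfish routing [14].

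*Remark 3:* Part (c) covers the usual ways of fixing the voltage level. In each subsystem the competitor may have the same slack bus voltage, the same maximum voltage, or the same weighted average, including the capacitance-weighted one of [1]. If the resistances are of order $\varepsilon$, with bounded currents and prices and with $\xi_k$ bounded away from zero, then $R_k$ and $W_k$ are $O(\varepsilon)$. The bound (8) is then $O(\varepsilon^3)$.

The exponent in (4) is forced. Write $I_j=P_j/V_j$ for the current injected at a DC bus.

**Theorem 3 (Uniqueness).** *(a) Let $\Lambda:(0,\infty)\times\mathbb R\to(0,\infty)$ be continuous, and let each DC source set its marginal cost to $\Lambda(V_j,I_j)$. Suppose every equilibrium of every DC network with at most three buses and quadratic costs is efficient. Then $\Lambda(V,I)=\xi/V^2$ for a constant $\xi$.*

*(b) Under Assumptions 1 and 3, an equilibrium at which all DC sources have the same positive marginal cost is efficient only if no DC line carries current.*

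In particular, price consensus as in [1], [13] does not give an efficient dispatch at a positive price once DC lines are loaded.

One might still hope to remove the residual (8) by communication. Call a controller *line-agnostic* if it is time-invariant and acts only on the costs, the loads, and the voltages and injections at the buses. It may be nonlinear, dynamic and centralized, but it is not given the lines or their individual currents.

**Theorem 4 (Limit without line data).** *For each $0<\varepsilon\le1/10$ there is a three-bus DC network, with linear costs whose slopes lie in $[1,2]$, that has the following property. Suppose a line-agnostic controller has an equilibrium on it with $V_1^*=1$. Then this is also an equilibrium on a network with the same costs and loads, possibly the original one, on which its cost exceeds the optimum subject to $V_1=1$, $V\le\mathbf 1$ by at least $\varepsilon^3/32$. All resistances involved lie in $[\varepsilon/3,2\varepsilon]$.*

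On these networks the scheme (4), (5) with $\xi=1$ has $V_1^*=1$ and bounded currents, so it loses $O(\varepsilon^3)$. It therefore attains the best worst-case order without any communication. Theorem 4 concerns guarantees that hold at every equilibrium. It does not exclude schemes that identify the lines from transients or by probing.

### B. Secondary control

With constant $\xi_k$, a change of 10% in price moves the DC voltages by about 5%. However, Theorem 2 holds for every choice of the $\xi_k$, so they can be used for regulation. Let each subsystem update and broadcast its own value:

$$
\dot\xi_k=\kappa\,\xi_k\sum_{j\in N_k}q_j(\pi_j-1),\qquad\kappa>0.\tag{9}
$$

Like the secondary scheme of [1], this uses a subsystem-wide average. It needs no consensus between subsystems, since each ILC only reads the two values at its terminals.

**Theorem 5 (Convergence to an efficient equilibrium).** *Let Assumptions 1 and 3 hold, and let each AC subsystem contain a bus outside $X_{ac}$. Every equilibrium of (1), (4), (5), (9) with $\xi^*>0$ satisfies the conclusions of Theorem 2, has $\omega^*=0$, and has*

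$$
\sum_{j\in N_k}q_j\big((V_j^*)^{-2}-1\big)=0
$$

*in each DC subsystem. If it also satisfies Assumption 2 and $q_j\lambda_j^*>\frac43\sigma_j$ for all $j\in N_{dc}$, then it is locally exponentially stable for all sufficiently small $\kappa$.*

## IV. Case study

We compare the schemes on an example that reduces to a scalar equation. An AC subsystem with constant marginal cost 1 feeds DC bus 1 through an ILC, and $V_1=1$. A line of resistance $R$ leads to bus 2, which has load $d$ and a source with cost $p+p^2/(2q)$. With $\delta=1-V_2$,

$$
p_2=d-\frac{\delta(1-\delta)}R,\qquad J=d+\frac{\delta^2}{R}+\frac{p_2^2}{2q}.
$$

Each scheme prescribes the marginal cost $1+p_2/q$ at bus 2. For $R=0.05$, $d=0.95$, $q=2$ and $\xi=1$, the results are as follows.

| Scheme | Marginal cost at bus 2 | $V_2$ | $p_2$ | Excess cost |
|---|---|---|---|---|
| Equal marginal costs | $1$ | 0.95000 | 0 | $9.7\times10^{-3}$ |
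| Inverse-square droop | $1/(1-\delta)^2$ | 0.95948 | 0.1725 | $3.0\times10^{-6}$ |
| OPF with $V_1=1$ | $1/(1-2\delta)$ | 0.95965 | 0.1756 | 0 |

The bound (8) is $5.9\times10^{-5}$. To give the scale of (6), at bus 2 we have $q\lambda_2^*\approx2.17$ and $\sigma_2\approx0.016$.

As $R\to0$ with $d$ and $q$ fixed, the line loss is $R(d-p_2)^2+O(R^2)$, with a remainder that is smooth in $p_2$. Minimizing over $p_2$ shows that equal marginal costs lose $2qd^2R^2+O(R^3)$. This is one order worse than (8).

## V. Conclusion

With the inverse square of the voltage as a price, droop and matching control give equilibria that are exactly efficient for the lossy DC power flow, at any resistance. At a fixed voltage level, the remaining cost has the smallest worst-case order that a line-agnostic controller can guarantee. For quadratic costs without limits, the same law admits a Lyapunov function under a local condition on the losses, and this function is global when the AC flows are linearized. AC and converter losses, line inductance, and stability under generation limits are not covered by these results.

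## Appendix

We write $\tilde u=u-u^*$ for the deviation of any variable, and $g_j=q_j\lambda_j^*$. All equilibrium prices are positive, because each AC subsystem shares its price with a DC terminal. Let $H$ be the Jacobian of the DC powers $P$ with respect to $\log V$ at $V^*$. It is symmetric, with off-diagonal entries $-G_{ij}V_i^*V_j^*$. By homogeneity, $H\mathbf 1=2P^*$.

**Lemma 1.** *For any $V,V^*>0$ and $e_j=1-(V_j^*/V_j)^2$,*

$$
\sum_{j\in N_{dc}}e_j\big(P_j(V)-P_j(V^*)\big)\ge-\sum_{j\in N_{dc}}\sigma_je_j^2.\tag{10}
$$

*Consequently, for every vector $u$,*

$$
\tfrac12u^THu\ge-\sum_j\sigma_ju_j^2.\tag{11}
$$

*Proof:* Both sides of (10) are sums over lines, so it suffices to treat one line of unit conductance. Let its end voltages be $a,b$, with starred values $\alpha,\beta$. Put

$$
\Delta=a-b,\quad\delta=\alpha-\beta,\quad s=\alpha/a,\quad t=\beta/b,\quad E=(1-s^2)^2+(1-t^2)^2 .
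$$

The left side of (10) is

$$
T=(1-s^2)\,a\,(\Delta-s\delta)-(1-t^2)\,b\,(\Delta-t\delta),
$$

and we must show $T\ge-\big(\tfrac12+\tfrac{\delta^2}{8\alpha\beta}\big)\delta^2E$. The definitions give

$$
a(s-t)=\delta-t\Delta,\qquad b(s-t)=\delta-s\Delta.\tag{12}
$$

Multiply $T$ by $s-t$, substitute (12), expand, and divide by $s-t$. This gives

$$
T=(1+st)\big(\Delta^2-(s+t)\delta\Delta\big)-\delta^2(1-s^2-st-t^2),
$$

which holds for $s=t$ by continuity. With $\Pi=(\Delta-s\delta)(\Delta-t\delta)$, it can be written as

$$
T=(1+st)\Pi-\delta^2(1-s^2)(1-t^2)
=(1+st)\Pi+\tfrac12\delta^2(s^2-t^2)^2-\tfrac12\delta^2E.\tag{13}
$$

If $\Pi\ge0$ we are done. Otherwise $\Delta=v\delta$ with $v$ between $s$ and $t$, and $\Pi\ge-\delta^2(s-t)^2/4$. There are two cases.

If $st\ge1/7$, then $1+st\le8st\le2(s+t)^2$. The first two terms on the right of (13) then have a nonnegative sum.

If $st<1/7$, multiply the equations in (12) and use $ab=\alpha\beta/(st)$:

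$$
(s-t)^2=\frac{st\,\delta^2}{\alpha\beta}(1-vs)(1-vt)\le\frac{st\,\delta^2}{\alpha\beta}E .
$$

The inequality holds because $vs$ and $vt$ lie between $s^2$ and $t^2$. Hence

$$
(1+st)\Pi\ge-\frac{2}{49}\frac{\delta^4E}{\alpha\beta}\ge-\frac{\delta^4E}{8\alpha\beta},
$$

which proves (10). The second-order terms of (10) at $V=V^*$ give (11). ∎

*Proof of Theorem 1:* (a) Put $e_j=1-\lambda_j/\lambda_j^*$. At DC buses this agrees with Lemma 1. In an AC subsystem $k$ we have $e_j=\tilde\omega_j/h_k$, where $h_k=m\pi_j^*/2>0$ does not depend on $j\in N_k$. By (5), $e$ has the same value at both terminals of each ILC, and $\tilde p_j=-g_je_j$. Define

$$
\begin{aligned}
S={}&\sum_{k\ \mathrm{ac}}\frac1{h_k}\Big[\frac12\sum_{j\in N_k}M_j\tilde\omega_j^2+\sum_{(i,j)\text{ in }k}B_{ij}\int_{\eta_{ij}^*}^{\eta_{ij}}\big(F(\phi)-F(\eta_{ij}^*)\big)d\phi\Big]\\
&+\sum_{j\in N_{dc}}C_j\Big[\frac{V_j^2-(V_j^*)^2}{2}-(V_j^*)^2\log\frac{V_j}{V_j^*}\Big].
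\end{aligned}
$$

In AC subsystem $k$, the line integrals have total derivative $\sum_j\tilde\omega_j\tilde P_j$. This cancels the line term in the derivative of the kinetic energy, once we add the algebraic equations on $X_{ac}$ multiplied by $\tilde\omega_j$. The subsystem therefore contributes $\sum_je_j(\tilde p_j-D_j\tilde\omega_j-\tilde p_j^X)$ to $\dot S$.

A DC bus contributes $e_jC_jV_j\dot V_j=e_j(\tilde p_j-\tilde p_j^X-\tilde P_j)$. The terms in $\tilde p^X$ cancel across each ILC. By Lemma 1,

$$
\dot S\le-\sum_{j\in N_{ac}\setminus X_{ac}}g_je_j^2-\sum_{j\in N_{dc}}(g_j-\sigma_j)e_j^2\le0.\tag{14}
$$

Suppose $\dot S\equiv0$ along a solution. By (6), $V=V^*$ and $\omega=\omega^*$ outside $X_{ac}$, and the ILC law extends the latter to $X_{ac}$. The DC equations give $\tilde p^X=0$, and the AC equations then give $\tilde P=0$. Writing $\tilde\eta=A^T\vartheta$, we obtain

$$
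\sum_{(i,j)}B_{ij}\big(F(\eta_{ij})-F(\eta_{ij}^*)\big)\tilde\eta_{ij}=\sum_{j\in N_{ac}}\vartheta_j\tilde P_j=0 .
$$

Thus $\eta=\eta^*$ in any region where $F$ is strictly increasing.

If $F$ is the identity, $S$ is positive definite and has compact sublevel sets in the state space, since it tends to infinity as $V_j\to0$ or $V_j\to\infty$. LaSalle's theorem gives global asymptotic stability. If $F=\sin$, Assumption 2 lets us apply the same argument on a small compact sublevel neighbourhood in which $|\eta_{ij}|<\pi/2$.

(b) Take two DC buses joined by a line of unit conductance, with $V^*=(\alpha,\beta)=(1+\delta,1)$ and all $\xi_k=1$. Connect each bus through an ILC to its own AC subsystem. This subsystem consists of the terminal and one generator of inertia $M$, joined by a line of susceptance $B_j$.

Choose the DC gains so that $g_j=\gamma\delta^2$, and the loads so that $V^*$ is an equilibrium with $\eta^*=0$. Choose also $C_j(V_j^*)^2=1$ and $B_jm\pi_j^*=1$.

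The closed-loop Jacobian is continuous in $1/M$. At $1/M=0$ the generator frequencies are constant, and the linearization in $y=\log(V/V^*)$ is

$$
\ddot y+(H+2\gamma\delta^2I)\dot y+y=0,\qquad
H=\begin{pmatrix}2\alpha^2-\alpha\beta&-\alpha\beta\\-\alpha\beta&2\beta^2-\alpha\beta\end{pmatrix}.
$$

We have $\det H=-2\alpha\beta\delta^2$, and the larger eigenvalue of $H$ tends to 2 as $\delta\to0$. The smaller one is therefore $-\delta^2(1+o(1))$. For $\gamma<1/2$ and small $\delta$, the damping matrix has a negative eigenvalue, so the system has an eigenvalue with positive real part. This persists for large finite $M$. ∎

*Proof of Proposition 1:* Merge each AC subsystem and the DC terminals attached to it into a cluster. Let every other DC bus be a cluster by itself. At an equilibrium, $\pi$ has a common value $e^{-2y_c}$ on each cluster $c$, whose DC buses have voltage $e^{y_c}$. With $D_j=0$ at DC buses, the power balance of the cluster is

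$$
\sum_{j\in c\cap N_{dc}}P_j=a_ce^{-2y_c}-n_c,\tag{15}
$$

where

$$
a_c=\sum_{j\in c}\Big(\xi q_j+\frac{mD_j}2\Big)>0,\qquad n_c=\sum_{j\in c}\Big(d_j+q_j\lambda_j^0+\frac{mD_j}2\Big).
$$

Conversely, a solution of (15) gives an equilibrium. The DC equations determine $p^X$. The injections in each AC subsystem then sum to zero, so the linear flow equations have a solution.

Equations (15) are the stationarity conditions of

$$
\Phi(y)=\tfrac12\sum_{(i,j)}G_{ij}(V_i-V_j)^2+\sum_c\big(\tfrac12a_ce^{-2y_c}+n_cy_c\big).
$$

Put $u=\min V_j$, $\rho=\max V_j-u$, $n=\sum n_c>0$ and $\bar n=\sum|n_c|$. The graph of clusters is connected, and $1+\rho/u\le(1+\rho)(1+1/u)$. Hence, for some $k_1,k_2>0$,

$$
\Phi\ge\big[k_1\rho^2-\bar n\log(1+\rho)\big]+\big[k_2u^{-2}+n\log u-\bar n\log(1+1/u)\big].
$$

Both brackets are bounded below. The first tends to infinity with $\rho$, and the second as $u\to0$ or $u\to\infty$. So $\Phi$ has compact sublevel sets and attains its minimum.

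Now replace $G$ by $G/\varepsilon$ with $\varepsilon\le1$. This does not decrease $\Phi$ and leaves $\Phi(0)$ unchanged. The minimizers thus stay in a fixed compact set and the first sum in $\Phi$ stays bounded, so $\rho\to0$ as $\varepsilon\to0$.

By (15), the total currents $I_c$ of the clusters are bounded, and they sum to zero. The total loss $\sum_cI_c(e^{y_c}-u)$ therefore tends to zero. The prices stay bounded away from zero and the $\gamma_{ij}$ stay bounded, so (6) holds for small $\varepsilon$. ∎

*Proof of Theorem 2:* (a) By (5), $c_j(p_j)-c_j(p_j^*)\ge\lambda_j^*\tilde p_j$. Sum over all buses and use (2). The price is constant on each AC subsystem and agrees across each ILC, so the terms in $\tilde p^X$ cancel:

$$
J(p)-J(p^*)\ge\sum_{j\in N_{dc}}\lambda_j^*\big(P_j(V)-P_j(V^*)\big).
$$

Consider a line $(i,j)$ of subsystem $k$, and put $\chi=\frac12\big(V_i^*/V_j^*+V_j^*/V_i^*\big)\ge1$. Its contribution to $\sum_j\lambda_j^*P_j(V)$ is

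$$
\xi_kG_{ij}\big(r_i^2+r_j^2-2\chi r_ir_j\big)=\xi_kG_{ij}\big[\chi(r_i-r_j)^2-(\chi-1)(r_i^2+r_j^2)\big].\tag{16}
$$

Moreover, $\xi_kG_{ij}(\chi-1)=\frac12\sqrt{\lambda_i^*\lambda_j^*}\,\ell_{ij}$. Subtracting the value of (16) at $r=\mathbf 1$, using $\chi\ge1$ and summing over the lines gives (7). If $V\le V^*$, every term on the right of (7) is nonnegative, so the equilibrium is efficient.

(b) The first inequality holds because the equilibrium is feasible. The second follows from (a).

(c) A subsystem with a single bus contributes zero to (7). In any other DC subsystem $k$, choose a bus $o$ with $r_o\le1$ and put $z=\max_{j\in N_k}|r_j-r_o|$. By the variational characterization of effective resistance, $\sum G_{ij}(r_i-r_j)^2\ge z^2/R_k$. Also, $r_j^2-1\le2z+z^2$. The $k$th bracket of (7) is therefore at least

$$
(\xi_k/R_k-W_k)z^2-2W_kz\ \ge\ -\frac{R_kW_k^2}{\xi_k-R_kW_k}.\qquad∎
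$$

*Proof of Theorem 3:* Let $\lambda_j$ denote the marginal costs at an efficient equilibrium with quadratic costs. Lower $V_j$ slightly, keep $p^X$ fixed, and let the DC sources restore (2). The cost cannot decrease, so

$$
\sum_iG_{ij}\big[\lambda_j(2V_j-V_i)-\lambda_iV_i\big]\le0\quad\text{for every DC bus }j.\tag{17}
$$

If all $\lambda_j$ equal $\lambda>0$, this reads $2\lambda I_j\le0$. The currents sum to zero, so they all vanish and $V$ is constant on each subsystem. This proves (b).

For (a), any conductances and any $V>0$ form an equilibrium if we take $c_j(p)=p^2/2$ and $d_j=\Lambda(V_j,I_j)-P_j(V)$. Thus (17) holds for all of them, with $\lambda_j=\Lambda(V_j,I_j)$.

Take two buses with voltages $a>b$ and conductance $I/(a-b)$, where $I>0$. For $b>a/2$, (17) gives

$$
\frac{2a-b}{b}\le\frac{\Lambda(b,-I)}{\Lambda(a,I)}\le\frac{a}{2b-a}.
$$

Letting $b\to a$ shows that $\Lambda$ is even in $I$. Both bounds equal $1+2(a-b)/a+O((a-b)^2)$, locally uniformly. Hence $\log\Lambda(\cdot,I)$ is differentiable with derivative $-2/V$, and $\Lambda(V,I)=\varphi(|I|)/V^2$ for $I\ne0$.

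Next take a bus at voltage 1, joined to two buses at voltage $1-t$ by conductances $I_1/t$ and $I_2/t$, where $I_1,I_2>0$. Multiply (17) by $t$ and let $t\to0$. The outer buses give $\varphi(I_i)\le\varphi(I_1+I_2)$. The central bus gives

$$
\sum_{i=1}^2I_i\big[\varphi(I_1+I_2)-\varphi(I_i)\big]\le0 .
$$

Therefore $\varphi(I_1)=\varphi(I_2)$, so $\varphi$ is constant. Continuity covers $I=0$. ∎

*Proof of Theorem 4:* Take the costs $c_j(p)=\mu_jp$ with

$$
\mu_1=1,\qquad\mu_2=\frac1{1-2\varepsilon},\qquad\mu_3=\frac1{1-4\varepsilon},
$$

and any fixed loads. The first network has two lines, with $G_{12}=1/\varepsilon$ and $G_{13}=1/(2\varepsilon)$. Write the given equilibrium as $V^*=(1,\,1-\varepsilon+u,\,1-2\varepsilon+v)$. Completing squares in $\sum\mu_jP_j(V)$ shows that its cost exceeds that of $(1,1-\varepsilon,1-2\varepsilon)$ by

$$
\mu_2u^2/\varepsilon+\mu_3v^2/(2\varepsilon).
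$$

If this is at least $\varepsilon^3/32$ we are done. Otherwise $|u|,|v|<\varepsilon^2/4$. The line currents are $i_2=1-u/\varepsilon$ and $i_3=1-v/(2\varepsilon)$. Consider the path network with

$$
G'_{12}=\frac{i_2+i_3}{1-V_2^*},\qquad G'_{23}=\frac{i_3}{V_2^*-V_3^*}.
$$

Both conductances lie in $[1/(2\varepsilon),3/\varepsilon]$. At $V^*$ the two networks have the same bus currents, so the controller receives the same inputs. With the same controller state, $V^*$ is thus an equilibrium on the path.

On the path, with $V_1$ and $V_2$ fixed, the cost is $\mu_3G'_{23}(V_3-\tau V_2)^2$ plus a constant, where

$$
\tau=\frac{\mu_2+\mu_3}{2\mu_3}=\frac{1-3\varepsilon}{1-2\varepsilon}\in(0,1).
$$

At the equilibrium,

$$
V_3^*-\tau V_2^*=\frac{\varepsilon^2}{1-2\varepsilon}+v-\tau u\ge\frac{\varepsilon^2}2 .
$$

Lowering $V_3$ to $\tau V_2^*$ is feasible and saves at least $\varepsilon^3/8$. ∎

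*Proof of Theorem 5:* At an equilibrium the sums in (9) vanish. Since $\pi^*$ is constant on an AC subsystem, this gives $\omega^*=0$ and the stated DC averages. The $\xi_k$ are constant, so Theorem 2 applies.

For stability, linearize the closed loop. Let $z_k$ be the deviation of $\log\xi_k$ and, in this proof, let $e_j$ be that of $-\log\pi_j$. For $j\in N_k$, the deviation of $-\log\lambda_j$ is then $\hat e_j=e_j-z_k$. We have

$$
\dot z_k=-\kappa\sum_{j\in N_k}q_j\pi_j^*e_j .
$$

First freeze $z=0$. The quadratic part of $S$ is positive definite. Taking second-order terms in (14) shows that it satisfies the same inequality along the linearized system, and the invariance argument of Theorem 1 applies. The frozen system is therefore Hurwitz.

Each constant $z$ thus produces a unique steady state $e(z)$, which is linear in $z$. Define $(\Gamma z)_k=\sum_{j\in N_k}q_j\pi_j^*e_j(z)$. By the two-time-scale eigenvalue decomposition for linear systems [15, Ch. 2], the full Jacobian is Hurwitz for small $\kappa$ if $-\Gamma$ is Hurwitz.

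In this steady state, $e$ is constant on each AC subsystem and $\hat e$ agrees across each ILC. Put $D_j'=D_jh_k$ at AC buses and $D_j'=0$ at DC buses. Multiply the linearized balance of bus $j$ by $\hat e_j$ and sum. The AC line terms and the ILC terms cancel. The DC line terms are $\frac12He_{dc}$, so

$$
0=\sum_jg_j\hat e_j^2+\sum_jD_j'e_j\hat e_j+\tfrac12\hat e_{dc}^THe_{dc}.
$$

Expanding $\hat e_j=e_j-z_k$ gives

$$
\sum_kz_k\sum_{j\in N_k}(2g_j+D_j')e_j=\sum_k\sum_{j\in N_k}\big[g_j(e_j^2+z_k^2)+D_j'e_j^2\big]+\tfrac12\hat e_{dc}^THe_{dc}.\tag{18}
$$

The inner sum on the left equals $\zeta_k(\Gamma z)_k$ for a constant $\zeta_k>0$. In a DC subsystem $\zeta_k=2\xi_k^*$. In an AC subsystem this follows because $e$ is constant there.

It remains to bound the last term of (18). In DC subsystem $k$, put $u_j=e_j-z_k/2$, and let $H_k$ be the corresponding block of $H$. Its total loss $L_k$ satisfies $\mathbf 1^TH_k\mathbf 1=2L_k$ and $L_k\le\sum_{j\in N_k}\sigma_j$. By the symmetry of $H_k$ and (11), the subsystem contributes

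$$
\tfrac12u^TH_ku-\tfrac14z_k^2L_k
\ \ge\ -\sum_{j\in N_k}\sigma_j\big(e_j^2-e_jz_k+\tfrac12z_k^2\big)
\ \ge\ -\tfrac43\sum_{j\in N_k}\sigma_j(e_j^2+z_k^2).
$$

The last step uses $\frac13e^2+ez+\frac56z^2\ge0$. Since $g_j>\frac43\sigma_j$ at DC buses and every AC subsystem has a bus with $g_j>0$, the right side of (18) is positive for $z\ne0$. Hence $z^T\operatorname{diag}(\zeta)\Gamma z>0$ for $z\neq0$, and $-\Gamma$ is Hurwitz. ∎
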